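# Converting Pólya urn documents into independent words, with an application to text categorization

Claude

*Autonomous unpublished manuscript*

The Pólya urn is a standard model for documents, but most of the theory of inference over large vocabularies assumes independent words. This paper determines the rate at which the first kind of data can be turned into the second. Suppose that the precision α is known and that no word has probability above π. A randomized algorithm turns M documents of length n into $(1-\eta)MJ_n(\pi)$ independent words from the unknown base distribution, where $J_n$ is an explicit beta-binomial sum. The total variation error is at most $Cne^{-cM}$ for every vocabulary size, with constants depending only on η. The rate $J_n(\pi)$ is optimal when π ≤ 1/2 and there are at least 3/π words, and order log n documents are necessary in general. If α is unknown, at most a constant factor is lost, provided that every word is absent from a document with probability bounded away from zero. For known α, the minimax number of documents for two-sample testing and for classifying a batch of documents is obtained up to constant factors and an additive logarithmic term.

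Keywords and phrases: Pólya urn model, Comparison of experiments, Effective sample size, Large vocabulary, Text categorization.

## 1. INTRODUCTION

The urn scheme of Eggenberger and Pólya is the simplest model in which an outcome becomes more likely once it has occurred. In text mining the colors are words, and the reinforcement describes the tendency of a word to recur within a document [14]. The parameters are a base distribution $\boldsymbol p$ on K words and a precision α. Zhang, Wu and Zhou [19] gave a minorization-maximization (MM) algorithm for the maximum likelihood estimate, studied its asymptotics for fixed K, and used the fitted model to categorize newsgroup articles. Their application raises a question that fixed-K asymptotics cannot answer. How much can be learned from urn documents when the vocabulary is as large as the corpus, or larger?

For independent words such questions are well understood. Chan et al. [8] found the sample complexity of two-sample testing. Huang and Meyn [11] and Gerber and Polyanskiy [10] studied classification. Cai, Ke and Turner [6] treated multinomial documents that each have their own frequency vector. Instead of repeating such analyses for the urn one problem at a time, we compare the two experiments in the sense of Le Cam [12].

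There are two classical candidates for the effective length of an urn document of n words:

$$\kappa_n=\frac{n(1+\alpha)}{n+\alpha},\qquad \tau_n=\sum_{j=0}^{n-1}\frac{\alpha}{\alpha+j}.$$

The first comes from the covariance of the counts [15], and Brier [5] used it to correct chi-squared tests for fixed K. The second is the mean number of fresh draws in the construction of Blackwell and MacQueen [3], which also underlies hierarchical language models [18]. That construction produces documents from independent words.

The opposite direction is harder, because a repeated word may be either a copy or a fresh draw. Damping the counts [17] and approximating the likelihood for rare words [9] are useful in practice, but they do not produce an independent sample. Gaussian approximations of experiments, such as [7], have errors that grow with K.

In this paper we construct a conversion whose error does not depend on K. For known α, and word probabilities at most π, it extracts almost $J_n(\pi)$ independent words per document once the number of documents is at least logarithmic in n. The function $J_n$ interpolates between the two classical values: it is close to $\tau_n$ when $\pi\tau_n$ is small, and close to $\kappa_n$ when απ is large. We prove that the rate is optimal for π ≤ 1/2 and K ≥ 3/π, and that the logarithmic requirement cannot be removed. A second algorithm needs no knowledge of α when no word is nearly certain to appear. Under these conditions, every procedure for independent words can be run on urn documents and keeps its risk for every bounded loss. We know of no earlier comparison of this kind.

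The construction uses the continuous-time embedding of Athreya and Karlin [1]. It first builds an exact signed kernel and then shows that this kernel is nearly positive. Lou, Bresler and Pananjady [13] used that general strategy for other models. Conversions between two sample sizes within one model are studied in [2].

Section 2 reviews the model. Section 3 presents the algorithms and their optimality. Section 4 applies them to text classification, and Section 5 discusses what remains open. The theorems are proved in Appendix A.

## 2. THE PÓLYA URN MODEL

A document is a sequence $X_1,\dots,X_n$ of words from $\{1,\dots,K\}$ such that

$$\Pr(X_{j+1}=k\mid X_1,\dots,X_j)=\frac{\alpha p_k+Y_{kj}}{\alpha+j},\tag{1}$$

where $Y_{kj}$ counts word k among the first j words. Equivalently, the words are i.i.d. given a vector $\boldsymbol\theta\sim\mathrm{Dir}(\alpha\boldsymbol p)$. With $a^{[y]}=a(a+1)\cdots(a+y-1)$, a sequence with counts $y_k$ has probability

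$$\prod_k(\alpha p_k)^{[y_k]}\big/\alpha^{[n]}.\tag{2}$$

If only the counts are recorded, a uniformly random ordering restores the sequence in distribution.

A corpus consists of M independent documents with the same $(\alpha,\boldsymbol p)$ and lengths $n_1,\dots,n_M\ge1$. Put

$$n_*=\max_i n_i,\qquad L=\sum_i n_i/n_*.$$

Thus L = M when the lengths are equal. Four properties will be used.

1. *Fresh draws.* Rule (1) is obtained by drawing word j + 1 afresh from $\boldsymbol p$ with probability α/(α + j), and otherwise copying a uniformly chosen earlier word [3].

2. *The clock.* Before word j + 1 of each document, insert an independent exponential waiting time with mean α/(α + j). Lay the documents end to end. Document i then has a duration $T_i$ with mean $\tau_{n_i}$, and word k occurs with intensity

   $$\lambda_k(t)=p_k+b_k(t),$$

   where $\alpha b_k(t)$ is its count in the current document strictly before time t. We call the time spent with $b_k=0$ the *exposure* of k, and an occurrence during that time an *entry*. In an endless stream of documents, the entries of k, timed by its exposure, form a Poisson process $\Pi_k$ of rate $p_k$.

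3. *The exponential formula.* For a bounded, predictable, complex process f, put

   $$\mathcal E_k(f)=\exp\Big(-\int f\lambda_k\,dt\Big)\prod_{t:\ k\text{ occurs at }t}(1+f(t)).$$

   If each $\int|f_k|\lambda_k\,dt$ is bounded by a constant, then

   $$E\prod_k\mathcal E_k(f_k)=1.\tag{3}$$

   Indeed, different words never occur simultaneously, so the running product is an exponential local martingale [4]. Its modulus is at most a constant times the final value of $\prod_k\mathcal E_k(|f_k|)$, which has mean at most one.

4. *A second moment bound.* Let g be nonnegative and nonincreasing, and let $U=\int_0^Tg(b_k(t))\,dt$ over one document. Then

   $$EU^2\le2(EU)^2.\tag{4}$$

   To see this, regard the words as a population in which type k immigrates at rate $p_k$ and each individual duplicates at rate 1/α. The immigrants after time t and their descendants form an independent copy of the population, contained in the original. Hence $\int_t^Tg(b_k)$ is at most the value of U for that copy. Now take expectations in $U^2=2\int_0^Tg(b_k(t))\big(\int_t^Tg(b_k)\big)dt$.

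## 3. CONVERSION INTO INDEPENDENT WORDS

For 0 < π ≤ 1, let $\mathcal P_\pi$ be the set of distributions with $\max_kp_k\le\pi$. The choice π = 1 imposes no restriction. A *converter* is a randomized map from corpora to sequences of N words that does not depend on $\boldsymbol p$. Its *error* at $\boldsymbol p$ is the total variation distance between its output law and $\boldsymbol p^{\otimes N}$. Its error on $\mathcal P_\pi$ is the supremum of these distances. Converters from words to corpora are defined in the same way. Except in Section 3.4, converters may use α.

### 3.1 The value of a document

Let $Y_j$ be the count, after j draws, of a word of probability u. Write $a=\alpha u$ and $\phi_y=a/(a+y)$, and define

$$J_n(u)=\sum_{j=0}^{n-1}\frac{\alpha}{\alpha+j}\,E\frac{a}{a+Y_j}.\tag{5}$$

Summing the expected increments of $\sum_{y<Y_j}\phi_y^2$ by means of (1) gives a second expression,

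$$uJ_n(u)=\sum_{y\ge0}\Pr(Y_n>y)\,\phi_y^2.\tag{6}$$

By (2) and (6), the Fisher information of one document in a direction $\boldsymbol v$ with $\sum_kv_k=0$ is

$$\sum_kJ_n(p_k)\,v_k^2/p_k.\tag{7}$$

This is a form of the known information matrix [16].

**Lemma 3.1.** *The function $J_n(u)$ is nonincreasing in u, and $uJ_n(u)$ is nondecreasing in u. Moreover,*

$$\tfrac14\min(\tau_n,\alpha+1/u)\le J_n(u)\le\min(\tau_n,\alpha+1/u).\tag{8}$$

*Also $J_n(u)/\tau_n\to1$ as $u\tau_n\to0$, and $J_n(u)/\kappa_n\to1$ as $\alpha u\to\infty$.*

*Proof.* For u′ < u, split the word into two words of probabilities u′ and u − u′. The count of the first satisfies $Y_j'\le Y_j$ and $E(Y'_j/u'\mid Y_j)=Y_j/u$. Jensen's inequality in (5) gives the first monotonicity, and (6) gives the second.

The upper bounds in (8) follow from (5), (6) and $\sum_y\phi_y^2\le1+a$. The term y = 0 of (6) gives

$$J_n(u)\ge(1-e^{-u\tau_n})/u\ge\tfrac12\min(\tau_n,1/u),$$

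which also proves the first limit. Next,

$$J_n(1)=\sum_{j<n}\frac{\alpha^2}{(\alpha+j)^2},\qquad \kappa_n=\sum_{j<n}\frac{\alpha(\alpha+1)}{(\alpha+j)(\alpha+j+1)}.$$

Hence $J_n(u)\ge J_n(1)\ge\alpha\kappa_n/(\alpha+1)\ge\frac12\min(\tau_n,\alpha)$, and (8) follows.

Finally, $(a+Y_j)/(\alpha+j)$ is the posterior mean of the word's Dirichlet coordinate θ, and $E\theta^{-1}\le\alpha/(a-1)$ for a > 1. Jensen's inequality gives $J_n(u)\le J_n(1)a/(a-1)\le\kappa_na/(a-1)$. This proves the second limit. □

For a corpus, put

$$W=\sum_iJ_{n_i}(\pi),\qquad \overline W=\sum_i\tau_{n_i}\ge W.$$

The summands in (5) and in $\tau_n$ start at one and decrease with j. Therefore

$$1\le J_{n_i}(\pi)\le W/L,\qquad \tau_{n_i}\le\overline W/L.\tag{9}$$

### 3.2 A new conversion algorithm

Suppose that we keep an occurrence of word k with probability g. The kept occurrences have intensity $gp_k+gb_k$. The second term is known, and we would like to subtract a Poisson process with that intensity. This can be done formally, by dividing generating functions, but the result is a signed measure. The next lemma shows that its negative part is exponentially small as long as enough variance remains. Write $\|\mu\|=\sum_j|\mu(j)|$.

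**Lemma 3.2.** *Let $g_1,\dots,g_d\in[0,1]$ and ν ≥ 0, and define μ by*

$$G(z)=e^{-\nu(z-1)}\prod_l(1-g_l+g_lz)=\sum_{j\ge0}\mu(j)z^j.$$

*Suppose that $\sigma^2:=\sum_lg_l(1-g_l)-\nu$ is positive and that $\sum_lg_l\le R\sigma^2$. Then $\|\mu\|\le1+Ce^{-c\sigma^2}$, where c, C > 0 depend only on R.*

*Proof.* Since $\nu\le R\sigma^2$ and $\|\mu\|\le e^{2\nu}$, we may assume that σ is large. The function $\psi(\zeta)=\log G(e^\zeta)$ is analytic on $|\zeta|\le1/2$, where $|\psi|\le C\sigma^2$. Thus $|\psi'''|\le C\sigma^2$ on $|\zeta|\le1/4$. Since $\psi''(0)=\sigma^2$, there is $x_0\in(0,1/8]$, depending only on R, such that $\sigma^2/2\le\psi''(x)\le2\sigma^2$ for real $|x|\le x_0$.

For such x, the function $G(e^xz)/G(e^x)$ has the same form as G, with $\psi''(x)$ in the role of $\sigma^2$. The identity

$$|1-g+ge^{i\theta}|^2=1-2g(1-g)(1-\cos\theta)\tag{10}$$

therefore shows that the integrand in Cauchy's formula

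$$\mu(j)=\frac{e^{\psi(x)-jx}}{2\pi}\int_{-\pi}^{\pi}\frac{G(e^{x+i\theta})}{G(e^x)}e^{-ij\theta}\,d\theta$$

has modulus at most $\exp\{-(1-\cos\theta)\sigma^2/2\}$. (In this formula π is the circle constant.)

If $\psi'(-x_0)\le j\le\psi'(x_0)$, choose x with $\psi'(x)=j$. For $|\theta|\le c\sigma^{-2/3}$, the integrand is $\exp\{-\psi''(x)\theta^2/2+\omega\}$ with $|\omega|\le1$. Its real part is at least $e^{-1}\cos(1)e^{-\sigma^2\theta^2}$, so this range contributes at least c/σ. The remaining range contributes at most $C\exp(-c\sigma^{2/3})$ in modulus. Hence μ(j) > 0.

If $j>\psi'(x_0)$, take $x=x_0$. Since $\psi(x_0)-x_0\psi'(x_0)\le-\sigma^2x_0^2/4$,

$$|\mu(j)|\le e^{-\sigma^2x_0^2/4}\,e^{-x_0(j-\psi'(x_0))}.$$

The case $j<\psi'(-x_0)$ is symmetric. So the negative mass is at most $Ce^{-c\sigma^2}$. The total mass is G(1) = 1, and the lemma follows. □

In our setting the variance accumulates at the expected rate $g(1-g)\lambda_k-gb_k=g(p_k-g\lambda_k)$. This is positive exactly when $0<g<p_k/\lambda_k$. By (5), the limiting weight satisfies

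$$E\int_0^T\frac{p_k}{\lambda_k(t)}\,dt=J_n(p_k),$$

which explains the rate. Summed over the occurrences of k, the same weight gives the damped count that appears in the MM update of [19]. The algorithm uses a slightly smaller weight, estimated from a pilot sample.

**Algorithm 3.1.** The input is the corpus, α, π, a number η ∈ (0, 1) and a set V of words. Put

$$\rho=\eta/8,\qquad s=(1-\eta)W,\qquad s_0=\rho W/4,\qquad r=\lceil\rho^3L/16\rceil.$$

Step 1. *Attach the clock. Set aside as the pilot the shortest initial run of documents with $\sum J_{n_i}(\pi)\ge\rho W$.*

Step 2. *Call k frequent if it has an rth entry in the pilot, at an exposure $\Gamma_k\le s_0$. In that case put $\hat p_k=(1-\rho)r/\Gamma_k$. Otherwise call k rare and put $\hat p_k=0$.*

Step 3. *Run through the remaining documents. For k ∈ V use the weight*

$$g_k(t)=\begin{cases}\mathbf 1\{b_k(t)=0\}&\text{if $k$ is rare},\\[3pt] \Big(\dfrac{\hat p_k}{\hat p_k+b_k(t)}-\rho^2\Big)_+&\text{if $k$ is frequent},\end{cases}$$

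*until $\int g_k\,dt$ reaches the quota s, and weight zero afterwards. If some quota is not reached, output zeros.*

Step 4. *With $\nu_k=\int g_kb_k\,dt$, expand*

$$G_k(z)=e^{-\nu_k(z-1)}\prod_{t:\ k\text{ occurs at }t}\big(1-g_k(t)+g_k(t)z\big)=\sum_j\mu_k(j)z^j.$$

*Output independent counts $Z_k$, k ∈ V, with $\Pr(Z_k=j)=|\mu_k(j)|/\|\mu_k\|$.*

For a rare word, $Z_k$ is simply its number of entries before the quota is reached. The following is the main result.

**Theorem 3.1.** *Let α be known. For each η ∈ (0, 1) there are c, C > 0, depending only on η, such that the following hold for all α, K, π and $n_1,\dots,n_M$.*

*(a) If $p_k\le\pi$ for all k ∈ V, the output of Algorithm 3.1 is within $CWe^{-cL}$, in total variation, of independent Poisson counts with means $(1-\eta)Wp_k$.*

*(b) For every N ≤ (1 − η)W, the corpus can be converted into N independent words with error at most $CWe^{-cL}$ on $\mathcal P_\pi$.*

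For equal lengths, the bound is at most $CJ_n(\pi)e^{-cM}\le Cne^{-cM}$ after a change of constants. The proof is in Appendix A.1.

### 3.3 Optimality of the conversion

The next theorem identifies the best rate in both directions. The first half of part (b) is just the construction of [3].

**Theorem 3.2.** *Let η ∈ (0, 1), π ≤ 1/2 and K ≥ 3/π. There are c, C > 0, depending only on η, such that the following hold on $\mathcal P_\pi$ whenever L ≥ C.*

*(a) Every converter from the corpus to N ≥ (1 + η)W words has error at least c.*

*(b) If $N\ge(1+\eta)\overline W$, then N words can be converted into the corpus with error at most $e^{-\eta^2\overline W/3}$. If $N\le(1-\eta)\overline W$, every such converter has error at least c.*

Thus a document costs $\tau_n$ independent words to produce, and only $J_n(\pi)$ of them can be recovered uniformly over $\mathcal P_\pi$. The logarithmic number of documents required by Theorem 3.1 is also necessary in general, even for recovering a small fraction of the words.

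**Theorem 3.3.** *Let all documents have length n, and let α = n, K = 2n and π = 1/n, so that W is of order Mn. Suppose that n → ∞ and M = o(log n). For every fixed γ ∈ (0, 1], the smallest error on $\mathcal P_\pi$ of a converter to $\lfloor\gamma Mn\rfloor$ words tends to one.*

The proofs are in Appendices A.2 and A.3.

### 3.4 Unknown precision

Algorithm 3.1 uses α in the clock and in the subtraction. If no word appears in nearly every document, the subtraction can be omitted. The clock can then be replaced by a separate quota for each position in the document.

**Theorem 3.4.** *Let η, γ ∈ (0, 1). For each N there is a converter, depending on neither α nor $\boldsymbol p$, with the following property. Suppose that each word is absent from each document with probability at least γ, and that $N\le(1-\eta)\gamma\overline W$. Then the error is at most $Cn_*^2e^{-cL}$, where c, C > 0 depend only on η and γ.*

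The hypothesis is a bound on document frequencies, of the kind that stop word removal is meant to achieve. Since $\overline W\ge W$, at most the factor γ is lost relative to Theorem 3.1. The converter is described in Appendix A.4.

## 4. AN APPLICATION TO TEXT CLASSIFICATION

In this section α is known and common to all classes, and all documents have length n. Write $\tau=\tau_n$ and $\kappa=\kappa_n$. Note that $\frac12\min(n,1+\alpha)\le\kappa\le\min(\tau,1+\alpha)$.

### 4.1 Transfer of risk bounds

Suppose that Q classes have base distributions in $\mathcal P_\pi$. Consider any decision problem about these distributions with a loss in [0, 1]. For example, the decision may be a classifier, and the loss may be its error probability on a single new document. Let $R_{\rm doc}(M)$ be the minimax risk with M training documents per class. Let $R_{\rm word}(N)$ be the minimax risk with N independent words per class.

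**Corollary 4.1.** *For η ∈ (0, 1), with the constants of Theorem 3.1,*

$$R_{\rm word}(\lceil(1+\eta)M\tau\rceil)-Qe^{-\eta^2M\tau/3}\le R_{\rm doc}(M)\le R_{\rm word}(\lfloor(1-\eta)MJ_n(\pi)\rfloor)+CQM\tau e^{-cM}.$$

*The same inequalities hold for Bayes risks under any prior.*

*Proof.* Convert the data of each class, using Theorem 3.1 in one direction and Property 1 with Chernoff's bound in the other. The risk of any procedure changes by at most the sum of the conversion errors. □

By Lemma 3.1, the rates τ and $J_n(\pi)$ agree up to a constant factor when n = O(α), even for π = 1. They agree to first order when πτ → 0.

### 4.2 The minimax number of documents

For long documents, τ can be much larger than $J_n(1)$. Part (a) of Theorem 3.1 still gives sharp results, because it can be applied separately to words of different frequencies.

Let $\boldsymbol p$ and $\boldsymbol q$ be arbitrary distributions on K ≥ 2 words, with M documents from each. In *two-sample testing* one decides between $\boldsymbol p=\boldsymbol q$ and $\|\boldsymbol p-\boldsymbol q\|_1\ge\varepsilon$. In *batch classification* it is known that $\|\boldsymbol p-\boldsymbol q\|_1\ge\varepsilon$, and one labels a third set of M documents that all come from one of the two classes. Let $M^*$ be the least M for which the worst-case error probability can be made at most 1/3.

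For independent words and ε below an absolute constant, Chan et al. [8] proved that the sample complexity of two-sample testing is within absolute constant factors of

$$S(K,\varepsilon)=K^{1/2}\varepsilon^{-2}+K^{2/3}\varepsilon^{-4/3}.$$

**Theorem 4.1.** *Let α be known. There are absolute constants c, C, ε₀ > 0 such that, for both problems and all n, α, K ≥ 2 and ε ≤ ε₀,*

$$cM_0\le M^*\le C\big(M_0+\log(2\tau)\big),\qquad\text{where}\qquad M_0=\frac{\sqrt{\min(K,\kappa)}}{\kappa\,\varepsilon^2}+\frac{S(K,\varepsilon)}{\tau}.$$

The proof is in Appendix A.5. Both classical effective lengths appear in the answer. The first term comes from the frequent words and has a positive limit as n → ∞. The second comes from the rare words and keeps decreasing, at the rate 1/log n.

## 5. DISCUSSION

For known precision, a corpus with at least logarithmically many documents of comparable length can stand in for almost $\sum_iJ_{n_i}(\pi)$ independent words, whatever the vocabulary size. Several questions remain.

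For unknown α, the sharp rate is not determined here, and Theorem 3.4 excludes words that appear in nearly all documents. For π > 1/2 and K ≥ 6, our results place the best rate between $J_n(\pi)$ and $J_n(1/2)$, which differ by at most a factor of two. Theorem 3.3 concerns conversion in general, so it does not show that the logarithmic term in Theorem 4.1 is needed. Finally, the constants c and C have not been optimized, and we make no claim about the numerical performance of the algorithms.

## APPENDIX A

We use two elementary bounds. For independent $U_i\ge0$ and x > 0, the inequality $e^{-y}\le1-y+y^2/2$ for y ≥ 0 gives

$$\Pr\Big(\sum U_i\le\sum EU_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum EU_i^2}\Big).\tag{11}$$

If Z is Poisson, or a sum of independent indicators, and x > 0 satisfies x ≥ 2EZ, then

$$\Pr(Z\ge x)\le\frac{EZ}{x}\Pr(Z+1\ge x)\le\frac{2EZ}{x}e^{-x/6}.\tag{12}$$

The first step is size biasing, and the second uses $E2^Z\le e^{EZ}$.

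### A.1 Proof of Theorem 3.1

Constants depend only on η. We may assume that L is large, since otherwise the bound is trivial. Put

$$w_i=J_{n_i}(\pi),\qquad w=W/L,\qquad h=w/\rho,\qquad u=\rho^2/(4w).$$

By (9), $w_i\le w$. So the $w_i$ in the pilot total between ρW and 2ρW. For the analysis, continue both the pilot and the remaining documents with endless independent streams of one-word documents. In the continued stream, every quota is reached almost surely.

**1. The available time.** By (4) and $(x-h)_+\le x^2/(4h)$, the variable $\min(T_iw_i/\tau_{n_i},h)$ has mean at least $(1-\rho/2)w_i$ and second moment at most $2w_i^2$. It is at most $\min(T_i,h)$. Apply (11) with $x=\rho^2W/2$. Outside an event of probability $2e^{-cL}$,

$$\sum_{\rm pilot}\min(T_i,h)\ge2s_0,\qquad\sum_{\rm rest}\min(T_i,h)\ge(1-3\rho)W.\tag{13}$$

If word k has total exposure $e_k$ in a run of documents, it appears in exactly $\Pi_k(e_k)$ of them and is exposed throughout the others. Hence

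$$e_k\ge\sum_i\min(T_i,h)-h\,\Pi_k(e_k).\tag{14}$$

**2. The pilot.** By (13) and (14), each word has either exposure at least $s_0$ in the pilot, or more than $s_0/h=\rho^2L/4\ge r$ entries there. Thus k is frequent exactly when the rth point $\Gamma_k$ of $\Pi_k$ is at most $s_0$.

Note that $r=\lceil us_0\rceil$. By (12), the probability that $\Gamma_k\le s_0$ for some word with $p_k<u/2$ is at most

$$\sum_k2(p_k/u)e^{-us_0/6}\le Cwe^{-cL}.$$

There are at most 2/u ≤ Cw other words. For each of them, $p_k\Gamma_k$ is a sum of r standard exponentials, so $|p_k\Gamma_k/r-1|\le\rho$ except with probability $2e^{-cL}$. Consequently, outside an event of probability $Cwe^{-cL}$,

$$\begin{aligned}&p_k\le2u&&\text{for every rare }k,\\&p_k\ge u/2\ \text{ and }\ (1-2\rho)p_k\le\hat p_k\le p_k&&\text{for every frequent }k.\end{aligned}\tag{15}$$

So far we have used only $w_i\le\min(w,\tau_{n_i})$, and no bound on $\boldsymbol p$. From now on we condition on a pilot satisfying (15).

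**3. The quotas are reached.** Suppose that (13) holds and that a rare word misses its quota in the actual corpus. Then (14), applied to the remaining documents, gives $\Pi_k(s)\ge\rho W/h=\rho^2L$. The mean of $\Pi_k(s)$ is $p_ks\le\rho^2L/2$. By (12), these events have total probability at most $Cwe^{-cL}$.

Now let k ∈ V be frequent, and put $a=\alpha p_k$. When its count in the current document is y and $\phi_y\ge\rho$, its weight before stopping is at least $(1-3\rho)\phi_y$, by (15). The expected time spent at count y in document i is $\Pr(Y_{n_i}>y)\phi_y/p_k$. Comparison with integrals gives

$$\sum_{y:\ \phi_y<\rho}\phi_y^2\le\rho(1+a),\qquad\sum_{y\ge0}\phi_y^2\ge\max(1,a).$$

Since $\Pr(Y_{n_i}>y)$ is nonincreasing, the terms with $\phi_y<\rho$ make up at most a fraction 2ρ of the sum (6). So the integral of the unstopped weight over document i has mean at least

$$(1-5\rho)J_{n_i}(p_k)\ge(1-5\rho)w_i.$$

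Scale these integrals down to have means exactly $(1-5\rho)w_i$, and apply (4) and (11) with x = ρW. Their sum is at least (1 − 8ρ)W = s except with probability $e^{-cL}$.

There are at most Cw frequent words. Hence, except with probability $Cwe^{-cL}$, the algorithm agrees with its version on the continued stream. It remains to analyze that version.

**4. The signed output is exact.** Since $\int g_k\lambda_k\,dt=p_ks+\nu_k$,

$$G_k(z)=e^{(z-1)p_ks}\,\mathcal E_k\big((z-1)g_k\big).$$

Put δ = ρ². By (15), $\lambda_k\le p_k/\delta$ whenever $g_k>0$. So (3) applies and gives

$$E\prod_{k\in V}G_k(z_k)=\prod_{k\in V}e^{(z_k-1)p_ks}.$$

Let $\mu=\bigotimes_{k\in V}\mu_k$. Extracting coefficients by integration over the unit torus shows that Eμ is exactly the desired product of Poisson laws.

The algorithm samples from $|\mu|/\|\mu\|$. Since μ has total mass one, this law differs from μ by at most $2(\|\mu\|-1)$ in norm. The total variation error is therefore at most

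$$E\prod_{k\in V}\|\mu_k\|-1.\tag{16}$$

**5. The negative mass is small.** The factors in (16) are dependent, and we handle this with (3). Say that a nonnegative random variable has *price at most x for word k* if it is bounded above by a mixture of variables $\mathcal E_k(f)$ with real f ≥ −1, where the mixing measure is nonrandom and has mass at most x. Prices add, and a constant x has price at most x. If $F_k$ has price at most $x_k$ for word k, then (3) and Tonelli's theorem give

$$E\prod_kF_k\le\prod_kx_k.$$

For a rare word, $\|\mu_k\|=1$. Fix a frequent word and drop the index k. Put

$$\Lambda=ps,\qquad A=\int g\lambda\,dt,\qquad m=\sum g(t),\qquad D=\sum g(t)(1-g(t))-\nu,$$

where the sums run over the occurrences of the word. By (15), Λ ≥ cL, and $g\lambda\le p-\delta\lambda$ whenever g > 0. Therefore

$$\Lambda\le A\le\Lambda/\delta,\qquad\nu\le A,\qquad\int g(1-g)\lambda\,dt-\nu=\int g(p-g\lambda)\,dt\ge\delta A.\tag{17}$$

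These inequalities yield four pathwise bounds:

$$\begin{aligned}
e^{m}&\le e^{2\Lambda/\delta}\,\mathcal E(e^g-1),\\
e^{-\delta D}&\le e^{-7\delta^2\Lambda/8}\,\mathcal E\big(e^{-\delta g(1-g)}-1\big),\\
|G(e^{i\theta})|^2&\le\mathcal E\big(-2(1-\cos\theta)g(1-g)\big),\\
\sum_j2^j|\mu(j)|&\le e^{3\nu}\prod(1+g(t))\le e^{4\Lambda/\delta}\,\mathcal E(g).
\end{aligned}$$

The first uses $e^g-1\le2g$. The second uses $e^{-y}-1\le-y+y^2/2$ and $g^2(1-g)^2\le g/4$. The third uses (10).

Let B be the event that m > 3Λ/δ or D < δΛ/2. By the first two bounds, $\mathbf 1_B$ has price at most $2e^{-3\delta^2\Lambda/8}$. By the third bound and Parseval's identity, $\sum_j\mu(j)^2$ has price at most one. By the fourth, $\sum_{j>8\Lambda/\delta}|\mu(j)|$ has price at most $e^{-\Lambda/\delta}$.

Outside B, Lemma 3.2 applies with $\sigma^2=D$ and R = 6/δ². On B, use $|x|\le yx^2+1/y$ with $y=e^{-\delta^2\Lambda/8}$. Together these give

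$$\|\mu\|\le1+Ce^{-c\Lambda}+y\sum_j\mu(j)^2+\frac{1+8\Lambda/\delta}{y}\,\mathbf 1_B+\sum_{j>8\Lambda/\delta}|\mu(j)|.$$

Hence $\|\mu_k\|$ has price at most $1+Ce^{-cL}$ for every frequent word. It follows that (16) is at most $\exp(Cwe^{-cL})-1$. Since total variation is at most one and w ≤ W, part (a) follows.

**6. A fixed number of words.** Apply (a) to the whole vocabulary, with η/2 in place of η. List the output words in random order and keep the first N, padding arbitrarily if there are too few. For exact Poisson counts, the list is i.i.d. from $\boldsymbol p$ given its length. That length is Poisson with mean (1 − η/2)W, so it is below N with probability at most $e^{-cW}\le e^{-cL}$. This proves (b). □

### A.2 Proof of Theorem 3.2

Below, o(1) refers to L → ∞ and is uniform in all other parameters. Recall that $\overline W\ge W\ge L$.

(a) Let $H^2(P,P')=1-\sum\sqrt{PP'}$. Then H is a metric, it cannot increase under a randomized map, and $H^2$ is at most the total variation distance.

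Put $m=\lfloor1/(2\pi)\rfloor$, so that 1/4 ≤ mπ ≤ 1/2. Define β by $m\pi\beta^2/4=1/W$, so that β = o(1). On each of m pairs of words, let $\boldsymbol p$ take the values (π, (1 − β)π), and let $\boldsymbol q$ take the same values in reverse order. Spread the remaining mass evenly over the other words. There are at least 2/π of them, so $\boldsymbol p,\boldsymbol q\in\mathcal P_\pi$.

For one word, $H^2=m\pi(1-\sqrt{1-\beta})^2\ge1/W$. For N words, therefore, $H^2\ge1-e^{-1-\eta}$.

For one document, $H^2$ is at most one eighth of the largest Fisher information along the segment from $\boldsymbol p$ to $\boldsymbol q$. By (7) and the monotonicity of $uJ_n(u)$, document i has

$$H^2\le\frac{J_{n_i}(\pi)}{W(1-\beta)^2}.$$

These bounds sum to 1 + o(1), and each is o(1) by (9). For the corpus, therefore, $H^2\le1-e^{-1}+o(1)$. A converter with error d must satisfy

$$\sqrt{1-e^{-1-\eta}}\le\sqrt{1-e^{-1}}+o(1)+2\sqrt d,$$

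which proves (a).

(b) The number F of fresh draws in Property 1 is a sum of independent indicators with mean $\overline W$. Chernoff's bound gives the first claim.

For the second claim, take two disjoint sets of $\lceil1/\pi\rceil$ words. Let $\boldsymbol p$ be uniform on the first set. Let $\boldsymbol q$ be the mixture that gives weight 1 − β to $\boldsymbol p$ and weight $\beta=1/\overline W$ to the uniform law on the second set. The two word samples are at total variation distance at most $1-(1-\beta)^N\le1-e^{-1+\eta}+o(1)$. The two corpora are at distance at least $1-E(1-\beta)^F\ge1-e^{-1}$. The error of a converter is at least half the difference. □

### A.3 Proof of Theorem 3.3

Put $\beta=n^{-1/(2M)}$, which tends to zero. Divide the vocabulary into n pairs. In each pair, an independent fair coin makes one word *common*, with probability (1 − β)/n, and the other *scarce*, with probability β/n. Consider the task of listing at least $n^{0.9}$ words, all of them common.

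Given $N=\lfloor\gamma Mn\rfloor$ independent words, list those seen at least 4M times. A scarce word is listed with probability at most

$$\binom N{4M}(\beta/n)^{4M}\le(e\beta/4)^{4M}\le n^{-2}.$$

A common word is seen exactly 4M times with probability $e^{-O(M)}=n^{-o(1)}$. The listing events are pairwise negatively correlated. By Chebyshev's inequality, the task is solved with probability tending to one.

Given the corpus, the coins remain independent, by (2). Let $y_{ik}$ be the count of k in document i. For β ≤ 1/2 and every y ≥ 0,

$$1\le(1-\beta)^{[y]}/\beta^{[y]}\le(1+y)/\beta.$$

So the posterior odds that k is common are at most $n^{1/2}\prod_i(1+y_{ik})$. The product has mean at most $2^M=n^{o(1)}$. By Markov's inequality, with probability tending to one it exceeds $n^{0.2}$ for fewer than $n^{0.9}/2$ words.

On that event, any list of the required size contains at least $n^{0.9}/2$ words that are each scarce with posterior probability at least $n^{-0.7}/2$. If two of them form a pair, the list is wrong. Otherwise it is right with posterior probability at most $\exp(-n^{0.2}/4)$.

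Thus every procedure based on the corpus succeeds with probability tending to zero. This applies in particular to a converter followed by the listing rule above, so the converter's error tends to one. □

### A.4 Proof of Theorem 3.4

Put ρ = η/4 and $M_j=\#\{i:n_i>j\}$. Call j *usable* if $M_j\ge\rho L$. Before word j + 1 of document i, insert a standard exponential waiting time $\xi_{ij}$. During this time, a word k that has not yet appeared in the document has intensity $p_k\alpha/(\alpha+j)$.

For each k and each usable j, count the entries of k at position j + 1 until its exposure at that position reaches $s_j=(1-2\rho)\gamma M_j$. Let $Z_k$ be the total of these counts over j. This rule does not involve α.

Continue the corpus with endless documents of length $n_*$. Formula (3), applied with the present intensities, shows that the $Z_k$ are then independent Poisson variables with means $p_ks$, where

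$$s=\sum_{j\text{ usable}}\frac{\alpha s_j}{\alpha+j}\ge(1-2\rho)\gamma\,(\overline W-\rho L\tau_{n_*})\ge(1-3\rho)\gamma\overline W$$

by (9). Step 6 of Appendix A.1 turns these counts into N words with error at most $e^{-cL}$, and it does not use the value of s.

It remains to check that the quotas are reached within the actual corpus. Fix a usable j. By (11), except with probability $e^{-cL}$,

$$\sum_{i:\,n_i>j}\min(\xi_{ij},1/\rho)\ge(1-\rho)M_j.$$

On this event, a word can miss its quota only if it appears in more than $\rho^2M_j$ of these documents. It appears in each of them independently, with probability at most $p_k\tau_{n_*}$. By (12), the words with $p_k\tau_{n_*}\le\rho^2/2$ have total failure probability at most $C\tau_{n_*}e^{-cL}$.

There are at most $C\tau_{n_*}$ other words. The exposure of each is a sum of $M_j$ independent terms, with means at least γ and second moments at most two. By (11), each fails with probability at most $e^{-cL}$. Summing over j and using $\tau_{n_*}\le n_*$ completes the proof. □

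### A.5 Proof of Theorem 4.1

The two problems have the same complexity up to constants, by a standard reduction (see [10]). A two-sample test classifies a batch by comparing it with the first training set. Conversely, hold out a batch from each corpus and give a classifier one of the two, chosen by a fair coin. It is right with probability 1/2 when $\boldsymbol p=\boldsymbol q$, and with probability at least 2/3 under the alternative. A fixed number of independent repetitions gives a test. We therefore treat only testing. Put $K_0=\min(K,\kappa)$.

**Upper bound.** Let $M\ge C(M_0+\log(2\tau))$ with C large. On half of each corpus, run Steps 1 and 2 of Algorithm 3.1 with η = 1/2 and with τ in place of $J_n(\pi)$. By (15), with probability at least 0.99, every word satisfies

$$\hat p_k\le p_k\le2\hat p_k+1/\tau,\qquad\hat q_k\le q_k\le2\hat q_k+1/\tau.$$

Let $d_l=2^l\kappa$, and let $l_*$ be the least l ≥ 0 with $d_l\ge\tau$. Assign k to $V_l$ for the least $l<l_*$ with $\hat p_k+\hat q_k\ge1/d_l$. If there is no such l, assign it to $V_{l_*}$. Then $|V_l|\le2^{l+1}K_0$ for $l<l_*$. Also $p_k,q_k\le6/d_l$ on $V_l$ for l ≥ 1.

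For each l, apply Theorem 3.1(a) to $V_l$ and the unused half of each corpus. Take π = 1 for l = 0 and $\pi=\min(1,6/d_l)$ otherwise. By (8), we obtain Poisson counts with means $s_lp_k$ and $s_lq_k$, where $s_l\ge cMd_l$. The conversion errors total at most $C(l_*+1)M\tau e^{-cM}\le0.01$. Dependence between different l is harmless, because we only use a union bound over l.

Add an artificial word with an independent Poisson($s_l$) count to each sample. The counts now represent independent words from the distributions

$$\boldsymbol p'\propto\big((p_k)_{k\in V_l},1\big),\qquad\boldsymbol q'\propto\big((q_k)_{k\in V_l},1\big).$$

By Chebyshev's inequality, with probability at least 0.99 both samples have at least $s_l/2$ words for every l. The artificial word has probability at least 1/2, and dividing by its probability recovers the original values. Hence

$$\sum_{k\in V_l}|p_k-q_k|\le2\|\boldsymbol p'-\boldsymbol q'\|_1.$$

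Put $\varepsilon_l=2^{-l/8}\varepsilon/30$ for $l<l_*$, and $\varepsilon_{l_*}=\varepsilon/2$. These numbers sum to less than ε. Under the alternative, therefore, $\|\boldsymbol p'-\boldsymbol q'\|_1\ge\varepsilon_l/2$ for some l. Apply the test of [8] at each level, and reject if any level rejects. Use majority votes to reduce the error to $2^{-l}/100$ for $l<l_*$, and to 1/100 for $l=l_*$.

The last level needs at most $CS(K,\varepsilon)$ words and has at least cMτ. A level $l<l_*$ needs at most

$$C(l+1)2^{5l/6}S(K_0,\varepsilon)\le C'2^lS(K_0,\varepsilon)$$

words and has at least $c2^lM\kappa$. The weighted arithmetic-geometric mean inequality gives

$$S(K_0,\varepsilon)\le2\sqrt{K_0}\,\varepsilon^{-2}+K_0\le\kappa(2M_0+1).$$

So every level has enough words.

**Lower bound.** By Property 1 and Markov's inequality, $\lceil100M\tau\rceil$ independent words simulate M documents with error at most 0.01. A test for documents thus gives, after a fixed number of repetitions, a test for independent words. The lower bound of [8] yields $M\tau\ge cS(K,\varepsilon)$. If n ≤ 1 + α, then τ ≤ 2κ and this already proves $M\ge cM_0$.

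Suppose that n > 1 + α, so that 1 + α ≤ 2κ. Put $m=\max(1,\lfloor K_0/2\rfloor)$ and a = α/(2m). Let $\boldsymbol p$ be uniform on m pairs of words. Under the alternative, let $\boldsymbol q$ give each pair the probabilities (1 ± ε)/(2m), in an independently chosen random order.

Reveal the Dirichlet vector of every document, which can only help the test. The pair totals have the same law under both hypotheses. The proportions within pairs are independent beta variables, independent of the totals. For one such proportion θ, the likelihood ratios of the two orders against Beta(a, a) are

$$\ell_\pm=e^{-f(\varepsilon)}\Big(\frac\theta{1-\theta}\Big)^{\pm a\varepsilon},$$

where

$$f(x)=\log\frac{\Gamma(a+ax)\Gamma(a-ax)}{\Gamma(a)^2}=-\sum_{y\ge0}\log(1-x^2\phi_y^2).$$

Put $B=\sum_y\phi_y^2$, so that 1 ≤ B ≤ 1 + a. Then $f(x)=Bx^2+O(Bx^4)$ for |x| ≤ 1/2. For ε ≤ 1/4 it follows that

$$E\ell_\pm^2=e^{f(2\varepsilon)-2f(\varepsilon)}=e^{2B\varepsilon^2+O(B\varepsilon^4)},\qquad E\ell_+\ell_-=e^{-2f(\varepsilon)}=e^{-2B\varepsilon^2+O(B\varepsilon^4)}.$$

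The likelihood ratio of the whole mixture therefore has second moment at most

$$\big\{\cosh(2MB\varepsilon^2)\,e^{CMB\varepsilon^4}\big\}^m\le\exp(C'mM^2B^2\varepsilon^4).$$

A test with both errors at most 1/3 forces this second moment to be at least 1 + 4/9. Since mB ≤ m + α/2 ≤ 2κ, we conclude that

$$M\ge\frac{c\sqrt m}{mB\,\varepsilon^2}\ge\frac{c'\sqrt{K_0}}{\kappa\,\varepsilon^2}.$$

Together with the first lower bound, this gives $M^*\ge cM_0$. □
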